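# Agreement without Convergence in Bayesian Agents: A Sharp Test on the Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Bayesian agents who imitate each other settle on a common preference when their behaviors and priors are Gaussian. We ask what survives for general and unequal priors. We consider finitely many agents on a strongly connected network, with behaviors from a regular exponential family and priors of full support on a compact convex set of mean parameters. The agents almost surely come to agree, but their common preference need not converge. Suppose that every ball of radius $r$ has prior mass at least $\exp(-e^{\Lambda(r)})$. Under mild regularity of $\Lambda$, this guarantees almost sure convergence if and only if $\int_0\Lambda(r)\,dr/\log(1/r)<\infty$ when all observation is mutual, and if and only if $\int_0\Lambda(r)\,dr<\infty$ when some link is one-way. If the integral diverges, then for Baire-generic priors obeying the bound the consensus almost surely accumulates at every parameter. For two unit-variance Gaussian agents with arbitrary finite-variance priors on $\mathbb R^d$, we show that preferences can escape to infinity. They grow at most like $\log n/\log\log n$, and the sharp constant is the limiting root-mean-square disagreement.

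## I. Introduction

Many preferences are acquired by watching other people, who are themselves watching. There is then no fixed truth to learn, and the first question is whether the process comes to rest. Kemp, Hongler and Gallay [1] posed this question for two agents who each apply Bayes' rule to the other's behavior. With Gaussian behaviors and conjugate priors, the preferences obey linear equations and converge to a common random value. They left open the inference of covariances, multidimensional preferences and networks. DeBrota and Love [2] studied the same interaction for coins, and their simulations suggest agreement for a range of priors.

Existing convergence theorems use structure that general imitators lack. The theory of interacting reinforced processes gives a complete description on networks, but it requires linear updates [3]. Agents who reason correctly about one another have martingale beliefs and agree in the limit [4]. An imitator is instead misspecified, because she treats a changing source as stationary.

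Misspecified learning has its own literature [5–8]. The general method of [5] replaces the posterior by the best-fitting parameters, which gives limiting dynamics that depend on the prior only through its support. In our problem every consensus is a rest point of such a limit, so convergence is decided by the errors that the limit discards. These errors can be bounded through the prior mass of small balls [9,10], and averaging dynamics are known to accumulate a small persistent bias [11]. To our knowledge, it has not been determined when Bayes' rule itself can supply enough bias to keep a consensus moving.

In this paper we give an exact integral test on the small-ball mass, for priors on a compact convex set of mean parameters. The test is the same for every regular exponential family and every dimension. It depends on a strongly connected network only through whether all observation is mutual. Beyond the threshold, generic priors produce a consensus that wanders forever. Each of these priors is consistent for independent data from any fixed parameter [12], so the failure is caused by the interaction. We then remove compactness for the Gaussian pair and find the greatest speed at which imitation can carry preferences away.

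Several tools are borrowed. The category argument follows Freedman's proof of generic inconsistency in infinite-dimensional models [13]. Our Lyapunov function adapts those for fictitious play in potential games [14–16]. Our slowly shrinking grids are related to long improvement paths in such games [17] and to nonconvergent alternating projections [18].

## II. Bayesian Preference Dynamics with General Priors

Let $p_\theta$ be a regular, minimal exponential family. We identify a behavior with its sufficient statistic in $\mathbb R^d$ and parameterize the family by its mean $\theta$. Let $K$ be a compact convex subset of the open mean space, with nonempty interior. We write $\lambda$ for the uniform distribution on $K$ and $B(\theta,r)$ for a closed ball intersected with $K$.

There are $N\ge2$ agents on a strongly connected directed graph without loops. We write $i\to j$ if $i$ observes $j$. Agent $i$ observes $N_i$ others, and $W_{ij}=\mathbf 1_{i\to j}/N_i$. The network is *reciprocal* if $i\to j$ implies $j\to i$, as it does for a pair.

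Agent $i$ has a prior $\pi_i$ on $K$. At step $n\ge0$ her posterior and preference are

$$
\rho_i^n(d\theta)\propto\pi_i(d\theta)\prod_{s<n}\ \prod_{j:\,i\to j}p_\theta(X_j^s),\qquad \mu_i^n=\int\theta\,\rho_i^n(d\theta). \tag{1}
$$

Given the past, the agents independently draw behaviors $X_i^n\sim p_{\mu_i^n}$. Theorem 1 and its proof apply equally if they draw from the predictive distributions $\int p_\theta\,\rho_i^n(d\theta)$.

For a nonincreasing function $\Lambda:(0,1]\to[1,\infty)$, let $\mathcal C_\Lambda$ be the set of priors with

$$
\pi(B(\theta,r))\ge\exp\big(-e^{\Lambda(r)}\big)\qquad\text{for all }\theta\in K,\ 0<r\le1. \tag{2}
$$

This set is weakly compact, and every prior of full support lies in some $\mathcal C_\Lambda$. We call $\Lambda$ *admissible* if it is continuous, $\sqrt r\,\Lambda(r)$ is nonincreasing, and $\lambda$ satisfies (2) with the right side doubled. The last condition can be arranged by multiplying $\Lambda$ by a constant. The test integral is

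$$
\mathcal I=\int_0^{1/2}\frac{\Lambda(r)}{\omega(r)}\,dr,\qquad
\omega(r)=\begin{cases}\log(1/r)&\text{on a reciprocal network},\\ 1&\text{otherwise.}\end{cases} \tag{3}
$$

### A. Deterministic Dynamics on Interlaced Grids

We first explain (3) informally. The proofs do not rely on this subsection.

Take two Gaussian agents on the line and ignore the noise. Let their priors sit on the even and odd points of a grid $z_0<z_1<\cdots$ with decreasing gaps. After many observations, an agent prefers the point of her grid nearest to the average behavior she has seen. If her partner stays at $z_k$, she eventually jumps from $z_{k-1}$ to the slightly closer point $z_{k+1}$. Her partner then jumps over her.

Each jump breaks a near tie, so it must wait until the partner's older behavior has very little weight. For slowly shrinking gaps of width $r$, this takes of order $\log(1/r)$ units of logarithmic time. On a directed triangle, where agent $i$ has the grid $r(3\mathbb Z+i)$ and observes agent $i-1$, there are no ties. A jump then takes a bounded amount of logarithmic time.

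A prior in $\mathcal C_\Lambda$ can act like a grid of width $r$ until $\log n\approx\Lambda(r)$. There is therefore time for about $\Lambda(r)/\omega(r)$ jumps of size at least $r$, and $\mathcal I$ measures the total distance traveled.

### B. Full Dynamics on a Network

We say that the agents *agree* if $\int|\theta-\mu_1^n|\,d\rho_i^n\to0$ for every $i$. They *converge* if, in addition, $\mu_1^n$ has a limit. They *wander* if they agree and every point of $K$ is a limit point of $\mu_1^n$. A set of prior profiles is *generic* if it contains a dense $G_\delta$ in the weak topology.

**Theorem 1.** *Fix a family, a set $K$ and a network as above.*

*(a) If all priors have support $K$, the agents almost surely agree.*

*(b) If $\mathcal I<\infty$, then for every profile in $\mathcal C_\Lambda^N$ the agents almost surely converge.*

*(c) If $\Lambda$ is admissible and $\mathcal I=\infty$, then for a generic profile in $\mathcal C_\Lambda^N$ the agents almost surely wander.*

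*(d) For a generic profile in the space of all priors on $K$, the agents almost surely wander.*

Part (a) is proved in Appendix A, part (b) in Appendix B, and parts (c) and (d) in Appendix C. Part (a) and the nonreciprocal case of (b) follow from familiar concentration estimates. The main work is to gain the logarithm on reciprocal networks and to show that both tests are sharp on every network.

For example, a bound $\exp(-e^{Cr^{-a}})$ with $C$ large guarantees convergence exactly when $a<1$. If $\Lambda$ is admissible and $\Lambda(r)\asymp r^{-1}\log^{-b}(1/r)$ near zero, the guarantee holds exactly when $b>0$ on reciprocal networks and exactly when $b>1$ on all others.

The theorem covers agents who infer both the mean $m$ and the second-moment matrix $S$ of a Gaussian vector. One may take $K=\{S-mm^\top\succeq\epsilon I,\ S\preceq\epsilon^{-1}I\}$ with $0<\epsilon<1$. It also covers two agents who imitate each other's coin, with biases in $[1/4,3/4]$. For generic priors, their running frequencies of heads almost surely have lower limit $1/4$ and upper limit $3/4$.

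### C. Asymptotic Preference Drift of the Gaussian Pair

Now let $N=2$, $p_\theta=\mathcal N(\theta,I)$ and $X_i^n\sim\mathcal N(\mu_i^n,I)$, and allow priors on all of $\mathbb R^d$. We measure disagreement by

$$
\Delta_n^2=\frac1{n^2}\sum_{s,s'<n}\iint|\theta-\theta'|^2\,\rho_1^s(d\theta)\,\rho_2^{s'}(d\theta').
$$

**Theorem 2.** *For any two priors with finite second moments, almost surely $\Delta_n$ has a finite limit $\Delta$ and*

$$
\limsup_{n\to\infty}\ |\mu_i^n|\,\frac{\log\log n}{\log n}\le\Delta,\qquad i=1,2. \tag{4}
$$

*The bound is attained. Let $d=1$, $g>0$, $z_0=0$ and $z_{k+1}-z_k=g+g/\log(k+2)$. Give agent 1 the atoms $z_k$ with $k$ even and agent 2 those with $k$ odd, with weights proportional to $e^{-z_k^2/2}$. Then almost surely $\Delta=g$ and $\mu_i^n\sim g\log n/\log\log n$.*

The proof is in Appendix D. Gaussian weights placed on two interlaced grids are thus enough to turn the convergence found in [1] into unbounded drift.

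## III. Discussion

Agreement and convergence occur together in the conjugate model, but they have different causes. On a compact convex parameter set, full support gives agreement. Convergence also requires the biases introduced by the priors to have a convergent cumulative effect. Any polynomial or exponential bound on the small-ball mass ensures this, so the conclusion of [1] is robust over a very wide class of priors. It nevertheless fails for the topologically typical profile.

Reciprocity matters because it gives the dynamics a free energy, and rapid motion of the consensus dissipates it. With a single one-way link, suitable priors make the agents advance without waiting for near ties to break.

Our test is exact for the classes $\mathcal C_\Lambda$, and it does not classify individual profiles. The uniform priors belong to every admissible class and always lead to convergence. We have not treated external signals, and our noncompact result concerns only the Gaussian pair.

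## Appendix A: Defining the Averaged Dynamics

In Appendices A and B, constants $c,C>0$ depend only on the family, $K$ and the network. Let $\nu$ be the stationary distribution of $W$.

We use standard facts about regular minimal families [19]. The Legendre transform $H$ of the log-partition function is smooth on the mean space, with positive definite Hessian. With $\eta=\nabla H$, we have $\log p_\theta(X)=H(\theta)+\eta(\theta)\cdot(X-\theta)$ and

$$
D(x,\theta):=\mathrm{KL}(p_x\|p_\theta)=H(x)-H(\theta)-\eta(\theta)\cdot(x-\theta).
$$

Let $\langle\cdot,\cdot\rangle_x$ and $\|\cdot\|_x$ be the inner product and norm given by $\nabla^2H(x)$. By Taylor's formula on $K$,

$$
D(x,\theta)\asymp|\theta-x|^2,\qquad \big|\sqrt{2D(x,\theta)}-\|\theta-x\|_x\big|\le C|\theta-x|^2,\qquad |D(x,\theta)-D(\theta,x)|\le C|\theta-x|^3. \tag{A1}
$$

For $n\ge1$ define

$$
\bar\rho_j^n=\frac1n\sum_{s<n}\rho_j^s,\quad y_j^n=\frac1n\sum_{s<n}\mu_j^s,\quad x_i^n=\sum_jW_{ij}y_j^n,\quad \xi_i^n=\frac1n\sum_{s<n}\sum_jW_{ij}(X_j^s-\mu_j^s).
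$$

Put $\bar y^n=\sum_j\nu_jy_j^n$. Then $x_i^n\in K$, and (1) becomes

$$
\rho_i^n(d\theta)\propto\exp\{-nN_i[D(x_i^n,\theta)-\xi_i^n\cdot\eta(\theta)]\}\,\pi_i(d\theta). \tag{A2}
$$

Let $E(n_0)$ be the event that $|\xi_i^n|\le n^{-1/3}$ for all $i$ and all $n\ge n_0$. The martingale $n\xi_i^n$ has second moment at most $Cn$. Doob's inequality on dyadic intervals gives, uniformly in the priors,

$$
\mathbb P(E(n_0))\ge1-Cn_0^{-1/3}. \tag{A3}
$$

Almost surely some $E(n_0)$ occurs. On this event, for $n\ge n_0$ and Borel sets $U,V$ with $\pi_i(V)>0$,

$$
\rho_i^n(U)\le\frac{\pi_i(U)}{\pi_i(V)}\exp\Big\{-nN_i\Big[\inf_UD(x_i^n,\cdot)-\sup_VD(x_i^n,\cdot)-Cn^{-1/3}\Big]\Big\}. \tag{A4}
$$

Define the posterior radius $r_i^n=(\int|\theta-x_i^n|^3d\rho_i^n)^{1/3}$. The first lemma is a version of the bounds in [9,10].

**Lemma 1.** *There is a constant $C_0\ge1$ with the following property. On $E(n_0)$, if $n\ge n_0$, $\varepsilon\ge n^{-1/6}$ and $\pi_i(B(x_i^n,\varepsilon))\ge e^{-\sqrt n}$, then $r_i^n\le C_0\varepsilon$.*

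*Proof.* Take $V=B(x_i^n,\varepsilon)$ and $U=K\setminus B(x_i^n,C'\varepsilon)$ in (A4). For a large constant $C'$ the bracket is at least $2\varepsilon^2$. Hence $\rho_i^n(U)\le e^{-\sqrt n}\le\varepsilon^3$. ∎

**Lemma 2.** *There is $\beta\in(0,1/4]$, depending only on the network, with the following property. If $\varepsilon\ge n^{-\beta}$ and $r_j^s\le\varepsilon(n/s)^\beta$ for all $j$ and $1\le s<n$, then*

$$
\int|\theta-x_i^n|^3\,d\bar\rho_j^n\le C\varepsilon^3\qquad\text{for all }i,j.
$$

*In particular, all $x_i^n$ and $y_j^n$ lie within $C\varepsilon$ of each other.*

*Proof.* The matrix $(I+W)/2$ is primitive. It therefore strictly contracts some seminorm $\|\cdot\|_*$ on $(\mathbb R^d)^N$ that vanishes exactly on consensus vectors. By convexity, for some $\beta\in(0,1/4]$ the matrix $I+t(W-I)$ contracts this seminorm by the factor $1-4\beta t$ for $0\le t\le1/2$. We have

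$$
y^{s+1}=y^s+\frac{(W-I)y^s+(\mu^s-x^s)}{s+1},\qquad|\mu_j^s-x_j^s|\le r_j^s. \tag{A5}
$$

It follows that, for $1\le s\le n$,

$$
\|y^s\|_*\le Cs^{-4\beta}+C\sum_{1\le l<s}\Big(\frac ls\Big)^{4\beta}\frac{\varepsilon(n/l)^\beta}{l}\le C\varepsilon(n/s)^\beta .
$$

Averaging (A5) against $\nu$ also gives $|\bar y^n-\bar y^s|\le C\varepsilon(n/s)^\beta$. Thus $|x_j^s-x_i^n|\le C\varepsilon(n/s)^\beta$, and $\int|\theta-x_i^n|^3d\rho_j^s\le C\varepsilon^3(n/s)^{3\beta}$ for $1\le s<n$. Average over $s$, using $3\beta<1$. The term $s=0$ contributes at most $C/n\le C\varepsilon^3$. ∎

*Proof of Theorem 1(a).* Full support and compactness give $\inf_\theta\pi_i(B(\theta,\varepsilon))>0$ for each $\varepsilon>0$. Hence $r_i^n\to0$ by Lemma 1. Lemma 2 then applies for each fixed $\varepsilon$ and all large $n$. So $\int|\theta-\bar y^n|\,d\rho_i^n\to0$ for every $i$. ∎

## Appendix B: Proving Convergence using a Free Energy

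We prove Theorem 1(b). By Appendix A it suffices to show that $\bar y^n$ converges on each $E(n_0)$.

### 1. Reduction to blocks

Let $T$ run over the large powers of two, and put

$$
\varepsilon_T=T^{-2}+\inf\{r:\Lambda(r)\le T/4\}.
$$

The infimum is the length of $\{r:\Lambda(r)>T/4\}$. For $r\le1/2$ we have

$$
\sum_{T<4\Lambda(r)}\frac{T}{\omega(1/T)}\le C\Big(r^{-1/2}+\frac{\Lambda(r)}{\omega(r)}\Big),
$$

as one sees by separating the cases $\Lambda(r)\le r^{-1/2}$ and $\Lambda(r)>r^{-1/2}$. Integrating in $r$ gives

$$
\sum_T\frac{T\varepsilon_T}{\omega(1/T)}<\infty. \tag{B1}
$$

It is therefore enough to bound the oscillation of $\bar y^n$ on the block $\lceil e^T\rceil\le n\le\lceil e^{2T}\rceil$ by $CT\varepsilon_T/\omega(1/T)$.

Fix a large $T$ and write $\varepsilon=\varepsilon_T$. For $s\ge e^{T/2}$, every ball of radius $\varepsilon$ has prior mass at least $e^{-\sqrt s}$, so $r_i^s\le C_0\varepsilon$. By (A5), the oscillation is at most $CT\varepsilon$. This settles nonreciprocal networks. From now on the network is reciprocal.

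### 2. Dissipation

By (A2) and the Gibbs variational principle, $\rho_i^n$ minimizes

$$
F_i^n(\rho)=N_i\int[D(x_i^n,\theta)-\xi_i^n\cdot\eta(\theta)]\,\rho(d\theta)+\frac1n\mathrm{KL}(\rho\|\pi_i).
$$

Define the regret

$$
R_n=\sum_i\frac1n\sum_{s<n}\big[F_i^n(\rho_i^s)-F_i^n(\rho_i^n)\big].
$$

Every term is nonnegative, so

$$
\frac1{n'}\sum_{s<n'}F_i^n(\rho_i^s)\le F_i^n(\rho_i^n)+\frac n{n'}R_n,\qquad1\le n'\le n. \tag{B2}
$$

Small regret at one time thus constrains the preferences at much earlier times. This is the source of the logarithm in (3).

Let $q(\theta,\theta')=\frac12[D(\theta,\theta')+D(\theta',\theta)]$, and extend $q$ and $D$ bilinearly to signed measures. Put $\kappa_i^s=\mathrm{KL}(\rho_i^s\|\pi_i)$ and $\bar\kappa_i^n=n^{-1}\sum_{s<n}\kappa_i^s$. With $\{i,j\}$ running over undirected edges, the free energy is

$$
\Phi_n=\sum_{\{i,j\}}q(\bar\rho_i^n,\bar\rho_j^n)+\frac1n\sum_i\bar\kappa_i^n\ \ge0.
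$$

Write $\chi_i=\rho_i^n-\bar\rho_i^n$, so that $\bar\rho_i^{n+1}=\bar\rho_i^n+\chi_i/(n+1)$. Directly from the definitions,

$$
(n+1)\Big(\frac{\bar\kappa_i^{n+1}}{n+1}-\frac{\bar\kappa_i^n}n\Big)\le\frac{\kappa_i^n-\bar\kappa_i^n}n-\frac{\bar\kappa_i^n}{n+1}.
$$

Moreover, $\sum_{j:\,i\to j}D(\bar\rho_j^n,\theta)-N_iD(x_i^n,\theta)$ does not depend on $\theta$. Expanding $\Phi_{n+1}$ therefore gives

$$
(n+1)(\Phi_{n+1}-\Phi_n)\le-R_n-\sum_i\frac{\bar\kappa_i^n}{n+1}+\mathcal E_n, \tag{B3}
$$

where

$$
\mathcal E_n=\sum_{i\to j}(q-D)(\bar\rho_j^n,\chi_i)+\sum_iN_i\,\xi_i^n\cdot\!\int\eta\,d\chi_i+\frac1{n+1}\sum_{\{i,j\}}q(\chi_i,\chi_j).
$$

### 3. Motion within a block

Let $n\ge e^T$. For $1\le s<e^{T/2}$ we have $\varepsilon(n/s)^\beta\ge1+\operatorname{diam}K$, so Lemma 2 applies with $C_0\varepsilon$. Together with (A1) and $n^{-1/3}\le\varepsilon^3$, it gives $q(\bar\rho_i^n,\bar\rho_j^n)\le C\varepsilon^2$ and $\mathcal E_n\le C\varepsilon^3$.

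For $s\ge e^{T/2}$, compare $\rho_i^s$ with $\pi_i$ conditioned on $B(x_i^s,\varepsilon)$. This gives

$$
F_i^s(\rho_i^s)\le C\varepsilon^2,\qquad\kappa_i^s\le Cs\varepsilon^2. \tag{B4}
$$

Comparison with $\pi_i$ gives $\kappa_i^s\le Cs$ for all $s\ge n_0$, and the earlier $\kappa_i^s$ are finite. The times $s<e^{T/2}$ therefore contribute $O(e^{-T})$ to $\bar\kappa_i^n/n$. Hence $\Phi_n\le C\varepsilon^2$.

By (B1), $T\varepsilon\le\log T$ for large $T$. Summing (B3) yields

$$
\sum_{e^T\le n\le e^{3T}}\frac{R_n}{n+1}\le C\varepsilon^2+CT\varepsilon^3\le C\varepsilon^2\log T. \tag{B5}
$$

Put $w=\frac16\log T$ and $l_*=\lceil T/w\rceil$. For $0\le l\le l_*$, let $s_l$ minimize $R_n$ on the window $T+lw\le\log n<T+(l+1)w$. Put $s_{-1}=\lceil e^T\rceil$. On each window $\sum1/(n+1)\ge w/2$, so (B5) gives $\sum_{l\ge0}R_{s_l}\le C\varepsilon^2$. Also $s_l/s_{l-1}\le T^{1/3}$.

By (A1), Jensen's inequality, (B2) and (B4),

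$$
|y_i^{n'}-x_i^{s_l}|^2\le C\big(\varepsilon^2+T^{1/3}R_{s_l}\big),\qquad s_{l-1}\le n'\le s_l .
$$

These intervals cover the block. By the Cauchy–Schwarz inequality, the oscillation of each $y_i^n$ on the block is at most

$$
C\sum_{l=0}^{l_*}\big(\varepsilon+T^{1/6}R_{s_l}^{1/2}\big)\le C\varepsilon\big(l_*+T^{1/6}l_*^{1/2}\big)\le\frac{CT\varepsilon}{\log T}.
$$

With (B1), this proves Theorem 1(b). ∎

## Appendix C: Constructing Wandering Preferences

Here $\Lambda$ is admissible and $\mathcal I=\infty$. For $z\in K$ and an integer $m\ge1$, let $\mathcal U(z,m)$ be the set of profiles for which

$$
\mathbb P\big(|\mu_1^n-z|<1/m\text{ for some }n\ge m\big)>1-1/m.
$$

**Proposition 3.** *Every profile $\pi$ is a weak limit of profiles in $\mathcal U(z,m)$. If $\pi\in\mathcal C_\Lambda^N$, these can be chosen in $\mathcal C_\Lambda^N$.*

*Proof of Theorem 1(c,d).* For a fixed finite history, the preferences and the density of that history are continuous in the profile. This holds because $\theta\mapsto p_\theta(X)$ is positive and continuous on $K$. By Fatou's lemma, the probability above restricted to a finite horizon is lower semicontinuous, and so is its supremum over horizons. Hence $\mathcal U(z,m)$ is open.

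Intersect these sets over all $m$ and a countable dense set of $z$. Proposition 3, Baire's theorem and part (a) give (c). For (d), use $\Lambda(r)=C/r$ with $C$ large, and intersect also with the dense $G_\delta$ of profiles with full support. ∎

The rest of this appendix proves Proposition 3. We build nested grids that carry the agents to $z$ from any starting position.

Choose $\epsilon_*>0$ so small that $\int D(z,\cdot)\,d\rho\le4\epsilon_*$ forces the mean of $\rho$ to lie at distance less than $1/m$ from $z$. Put $f=MD(z,\cdot)$ and $f_*=M\epsilon_*$. Differentiation gives

$$
\nabla f(x)\cdot v=M\langle x-z,v\rangle_x. \tag{C1}
$$

Steepest descent of $f$ in the Fisher metric thus points straight at $z$, and this direction stays inside $K$. Choose $M$ so that the derivative of $f$ along unit-speed rays from $z$ is at least $8$ wherever $f\ge f_*$.

Fix $\gamma\in(0,1)$. We shall choose $A$ large, then $L$ large, and finally $g_0$ small. Constants may now depend on $z$ and $m$, but not on $A,L,\gamma,g_0$. The symbol $o(\cdot)$ refers to $g_0\to0$ and is uniform in the index $k$.

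### 1. The mesh

Put

$$
\zeta=\frac\omega\Lambda,\qquad h(r)=L\Big(r^2+\int_r^{2r}\zeta(s)\,ds\Big),\qquad h_k=h(g_k),\qquad g_{k+1}=g_k-h_k .
$$

We claim that

$$
h_k\ge Lg_k^2,\qquad h_k=o(g_k),\qquad h_k-h_{k+1}=o(h_k),\qquad\sum_kg_k=\infty, \tag{C2}
$$

$$
k+2+\log(1/g_0)\le\frac{4\Lambda(g_k)}{L\,\omega(g_k)}. \tag{C3}
$$

Let $\delta(r)=h(r)/r$. By admissibility, $r^{-1/4}\zeta(r)$ and $r^{-1/4}\delta(r)$ are nondecreasing near zero. Hence $\delta(r)=O(r^{1/4})$ and $h'(r)\to0$. This gives $g_k\downarrow0$ and the first three assertions of (C2).

Next, $\int_0dr/(r+\zeta(2r))=\infty$. If $\zeta(2r)\ge r$ for all small $r$, this follows from $\mathcal I=\infty$. Otherwise there are arbitrarily small $r$ with $\zeta(2r)<r$, and for each of them the integral over $(0,r)$ is at least $1/2$. Thus $\int_0dr/\delta(r)=\infty$. Since

$$
\int_{g_{k+1}}^{g_k}\frac{dr}{\delta(r)}\le\frac{g_{k+1}h_k}{h_{k+1}}\le2g_k,
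$$

the series in (C2) diverges.

Finally,

$$
\frac1{\delta(g_{k+1})}\ge\frac{(1-\delta(g_k))^{-1/4}}{\delta(g_k)}\ge\frac1{\delta(g_k)}+\frac14 .
$$

Therefore $k+4/\delta(g_0)\le4/\delta(g_k)\le4/(L\zeta(g_k))$. This gives (C3) for small $g_0$.

### 2. A traveling wave on the network

The agents will move in the order $1,\dots,N$. Split $W=W_<+W_>$ into its entries with $j<i$ and with $j>i$, and put $a=W_<\mathbf 1-\frac12\mathbf 1$. For vectors $u,v\in\mathbb R^N$ chosen below, define levels $\ell_k=(\ell_{i,k})_i$ by

$$
\ell_k=P_k\mathbf 1+g_ku+h_kv,\qquad P_0=\max_Kf+4f_*,\qquad P_{k+1}=P_k-g_k .
$$

When agent $i$ is due to move from level $k$ to level $k+1$, her neighbors' average level is $\hat\ell_{i,k}=(W_<\ell_{k+1}+W_>\ell_k)_i$. Substitution gives

$$
\tfrac12(\ell_k+\ell_{k+1})-\hat\ell_k=g_k\big[(I-W)u+a\big]+h_k\big[(I-W)v+(W_<-\tfrac12I)u\big]+o(h_k).
$$

The range of $I-W$ is $\nu^\perp$, and $\nu\cdot a=\frac12\sum_{j<i}(\nu_iW_{ij}-\nu_jW_{ji})$.

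*Nonreciprocal networks.* Number the two ends of a one-way link consecutively. Exchanging them changes $\nu\cdot a$, and reversing the whole order changes its sign. Some order therefore has $\nu\cdot a>0$. Use this order, solve $(I-W)u+a=(\nu\cdot a)\mathbf 1$, and put $v=0$.

*Reciprocal networks.* Here $\nu_iW_{ij}=\nu_jW_{ji}$, so $\nu\cdot a=0$. Solve $(I-W)u=-a$. Since $a_1=-1/2$, the vector $u$ is not constant. For $b=(W_<-\frac12I)u$, symmetry gives

$$
\nu\cdot b=-\sum_j\nu_ju_ja_j=\frac12\sum_{i,j}\nu_iW_{ij}(u_i-u_j)^2>0 .
$$

Solve $(I-W)v+b=(\nu\cdot b)\mathbf 1$.

The numbering depends only on the network, so we may fix it before defining $\mathcal U(z,m)$. In both cases there is $c_0\in(0,1/2]$ such that

$$
\hat\ell_{i,k}\le\tfrac12(\ell_{i,k}+\ell_{i,k+1})-\sigma_k,\qquad
\sigma_k=\begin{cases}c_0h_k&\text{if reciprocal},\\ c_0g_k&\text{otherwise}.\end{cases} \tag{C4}
$$

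In either case $\sigma_k\ge c_0h_k\ge c_0Lg_k^2$. By (C2), the gaps $e_{i,k}=\ell_{i,k}-\ell_{i,k+1}$ satisfy

$$
g_k/2\le e_{i,k}\le2g_k,\qquad e_{i,k+1}\le e_{i,k}-h_k/2. \tag{C5}
$$

Let $k_*$ be the first index with $P_{k_*}\le3f_*$. It exists because $\sum g_k=\infty$. For small $g_0$ we have $\ell_{i,0}>\max_Kf$ and $2f_*\le\ell_{i,k_*}\le\frac72f_*$.

### 3. The priors

For $0\le k<k_*$, let $Z_{i,k}=\{\theta\in K:\ell_{i,k+1}<f(\theta)<\ell_{i,k}\}$. Let $Q_i$ slide each point of $Z_{i,k}$ toward $z$ until $f=\ell_{i,k+1}$, and let it fix all other points. A point of $Z_{i,k}$ moves by at most $g_k/4$.

Define $\pi_i'$ by the following sampling rule. With probability $1-\gamma$, draw from $\pi_i$ and apply $Q_i$. With probability $\gamma$, draw from $\lambda$ and apply $Q_i$, except that a point of $Z_{i,k}$ is left in place with probability

$$
w_k=\exp\big(-\tfrac12e^{\Lambda(g_k)}\big)\le\tfrac12 .
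$$

Then $\pi_i'(Z_{i,k})\le w_k$, and $\pi_i'\to\pi_i$ weakly as $\gamma,g_0\to0$.

Suppose that $\pi_i\in\mathcal C_\Lambda$. A uniform draw in $B(\theta,r/2)$ stays in $B(\theta,r)$ unless it lies in some $Z_{i,k}$ with $g_k>r$. In that case it stays with probability at least $w_k\ge\exp(-\frac12e^{\Lambda(r)})$. By convexity of $K$,

$$
\pi_i'(B(\theta,r))\ge c\gamma r^d\exp\big(-\tfrac12e^{\Lambda(r)}\big).
$$

Since $\Lambda(r)\ge r^{-1/2}$, this implies (2) for $r$ below some $r_\gamma>0$ that does not depend on $g_0$. For $r_\gamma\le r\le1$, admissibility gives

$$
\pi_i'(B(\theta,r))\ge(1+\gamma)\exp\big(-e^{\Lambda(r-g_0)}\big).
$$

By uniform continuity, this implies (2) for small $g_0$. Hence $\pi_i'\in\mathcal C_\Lambda$.

From now on the agents use the priors $\pi_i'$, and we make no assumption on $\pi_i$.

### 4. The schedule

Order the moves $(k,i)$ lexicographically and assign them times $t_{k,i}$. Put $t_{0,1}=g_0^{-A}$, and let the move after $(k,i)$ have time $e^{A\omega(g_k)}t_{k,i}$. Take $A\ge13+2/\beta$ and $L\ge16AN$. Then

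$$
t_{k,1}\ge g_k^{-A},\qquad\log t_{k+2,1}\le2AN\omega(g_k)\big[k+2+\log(1/g_0)\big]\le\tfrac12\Lambda(g_k). \tag{C6}
$$

The first bound uses $g_k\ge g_0e^{-k}$, and the second uses (C3).

Put $g(t)=g_k$ on $[t_{k,1},t_{k+1,1})$, with $g(t)=g_0$ for $t<t_{0,1}$. Put $\ell_i(t)=\ell_{i,k+1}$ on $[t_{k,i},t_{k+1,i})$, with $\ell_i(t)=\ell_{i,0}$ for $t<t_{0,i}$. Each round lasts at least one unit of logarithmic time, and $g_{k+1}\ge e^{-\beta}g_k$. Hence

$$
g(s)\le2g(t)(t/s)^\beta,\qquad0<s\le t. \tag{C7}
$$

**Lemma 4.** *Let $n_0=g_0^{-13}$. On $E(n_0)$, for all $i$ and all integers $n_0\le n<t_{k_*,1}$,*

$$
r_i^n\le2C_0\,g(n),\qquad\int f\,d\rho_i^n\le\ell_i(n)+g(n)^2. \tag{C8}
$$

*Proof.* We use strong induction on $n$. Fix $i$ and write $x=x_i^n$.

If $n<t_{0,i}$, the second bound is trivial. The first follows from Lemma 1, because $\pi_i'(B(x,g_0))\ge c\gamma g_0^d\ge e^{-\sqrt n}$.

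Now suppose that $t_{k,i}\le n<t_{k+1,i}$, so that $k<k_*$, and write $g=g_k$. Then $g/2\le g(n)\le g$, and (C6) gives $g^{-13}\le n\le e^{\Lambda(g)/2}$.

*Step 1: the evidence has passed the midpoint.* Lemma 2 applies with $\varepsilon=4C_0g$. For $s\ge n_0$ its hypothesis follows from induction and (C7). For $1\le s<n_0$ it follows from

$$
2g(n)(n/s)^\beta\ge g_0(t_{0,1}/n_0)^\beta\ge1/g_0,
$$

which also gives $\varepsilon\ge n^{-\beta}$. The measure $\sum_jW_{ij}\bar\rho_j^n$ therefore has mean $x$ and variance at most $Cg^2$. Taylor's formula, induction and (C7) give

$$
f(x)\le\sum_jW_{ij}\int f\,d\bar\rho_j^n+Cg^2\le\sum_jW_{ij}\,\frac1n\sum_{s<n}\ell_j(s)+Cg^2 .
$$

For $s<n_0$ we used only that $f\le\ell_{j,0}$.

For a neighbor $j$, put $k'=k+\mathbf 1_{j<i}$. Then

$$
\ell_j(s)\le\ell_{j,k'}+\sum_{l<k'}2g_l\mathbf 1_{s<t_{l,j}} .
$$

The numbers $g_lt_{l,j}$ at least double as $l$ increases. If $k'\ge1$, the move $(k'-1,j)$ precedes $(k,i)$, so $t_{k'-1,j}\le ne^{-A\omega(g)/2}$. Consequently

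$$
f(x)\le\hat\ell_{i,k}+Cg\,e^{-A\omega(g)/2}+Cg^2 .
$$

On a reciprocal network the middle term is at most $Cg^2$. On any other network it is at most $\sigma_k/4$ once $A$ is large. For $L$ large, (C4) now gives

$$
f(\theta)\le\tfrac12(\ell_{i,k}+\ell_{i,k+1})-\tfrac12\sigma_k\qquad\text{for all }\theta\in B(x,g^2). \tag{C9}
$$

*Step 2: the radius.* Let $V$ be the closure of $Q_i(B(x,g^2))$. By (C9), $Q_i$ moves the points of this ball by at most $g/4$. Thus $V\subset B(x,g)$ and

$$
\pi_i'(V)\ge c\gamma g^{2d}\ge e^{-\sqrt n}.
$$

Lemma 1 gives $r_i^n\le C_0g$, which implies the first bound in (C8).

It also gives $\int f\,d\rho_i^n\le f(x)+Cg$. Put $Y=\ell_{i,k}-f(x)>0$. The second bound in (C8) follows if $Y\ge C_1g$ for a suitable constant $C_1$. So assume that $Y<C_1g$. Then $f(x)\ge f_*$, and $S:=M\|x-z\|_x$ lies between two positive constants.

*Step 3: the next level fits better.* For $\theta\in B(x,g^2)$ we claim that

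$$
f(\theta)-f(Q_i\theta)\le\ell_{i,k}-f(\theta)-c_0h_k. \tag{C10}
$$

If $f(\theta)\ge\ell_{i,k+1}$, the left side is $f(\theta)-\ell_{i,k+1}$, and (C9) applies. Otherwise the left side is at most $e_{i,k+1}$, and (C5) applies.

Write $Q_i\theta=\theta-\tau(\theta-z)$, where $0\le\tau\le Cg$. By (C1),

$$
f(\theta)-f(Q_i\theta)=\tau S\|x-z\|_x+O(g^2),\qquad\|Q_i\theta-x\|_x=\tau\|x-z\|_x+O(g^2).
$$

With (A1) and (C10), this gives

$$
\sup_V\sqrt{2D(x,\cdot)}\le\frac{Y-c_0h_k}S+Cg^2 .
$$

Let $U=\{\theta\in K:f(\theta)\ge\ell_{i,k}\}$. For $\theta\in U$, (C1) and (A1) give $Y\le S\sqrt{2D(x,\theta)}+CD(x,\theta)$. Either $\sqrt{2D(x,\theta)}\ge Y/S$, or $D(x,\theta)\le Cg^2$. In both cases,

$$
\sqrt{2D(x,\theta)}\ge\frac YS-Cg^2 .
$$

Since $h_k\ge Lg^2$, this lower bound exceeds the upper bound on $V$ by at least $g^2$ when $L$ is large. Hence $\inf_UD(x,\cdot)-\sup_VD(x,\cdot)\ge g^4/2$.

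Apply (A4) to $U$ and to $Z_{i,k}$, using $g^{-13}\le n\le e^{\Lambda(g)/2}$. We obtain

$$
\rho_i^n(U\cup Z_{i,k})\le\frac{C}{\gamma g^{2d}}\Big[e^{-g^{-9}/4}+\exp\big(-\tfrac12e^{\Lambda(g)}+Ce^{\Lambda(g)/2}\big)\Big]=o(g^2).
$$

Outside this set, $f\le\ell_{i,k+1}=\ell_i(n)$. This proves the second bound in (C8). ∎

Take $n=\lceil t_{k_*-1,1}\rceil$ in Lemma 4. On $E(n_0)$ we get $\int f\,d\rho_1^n\le4f_*$, and hence $|\mu_1^n-z|<1/m$. For small $g_0$ we have $n\ge m$, and (A3) gives $\mathbb P(E(n_0))>1-1/m$. Thus $\pi'\in\mathcal U(z,m)$, which proves Proposition 3. ∎

## Appendix D: The Gaussian Pair on an Unbounded Space

### 1. The upper bound

Equations (A2), (A3), (B2) and (B3) remain valid in the setting of Theorem 2. The noise is standard Gaussian, and each posterior has a bounded density with respect to its prior, so all the quantities involved are finite. Here $D=q=\frac12|\theta-\theta'|^2$, $\eta(\theta)=\theta$ and $x_i^n=y_{3-i}^n$. We work on $E(n_0)$.

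Put $\hat x_i^n=x_i^n+\xi_i^n$. After adding a term that does not depend on $\rho$, we may take

$$
F_i^n(\rho)=\frac12\int|\theta-\hat x_i^n|^2d\rho+\frac1n\mathrm{KL}(\rho\|\pi_i).
$$

Also $\Phi_n=\frac12\Delta_n^2+(\bar\kappa_1^n+\bar\kappa_2^n)/n$. The inequalities of Jensen and Minkowski give

$$
F_i^n(\rho_i^n)\le\frac1n\sum_{s<n}F_i^n(\rho_i^s)\le\frac12\big(\sqrt{2\Phi_n}+|\xi_i^n|\big)^2. \tag{D1}
$$

In particular, $|\mu_i^n-y_i^n|\le2(\sqrt{2\Phi_n}+|\xi_i^n|)$. For $n\ge n_0$ it follows that

$$
\mathcal E_n=\sum_i\xi_i^n\cdot(\mu_i^n-y_i^n)-\frac{(\mu_1^n-y_1^n)\cdot(\mu_2^n-y_2^n)}{n+1}\le C(1+\Phi_n)n^{-1/3}.
$$

Since $\sum n^{-4/3}<\infty$, (B3) shows that $\Phi_n$ is bounded and converges. It also shows that $\sum R_n/n$ and $\sum\bar\kappa_i^n/n^2$ are finite. The sequence $n\bar\kappa_i^n$ is nondecreasing, so

$$
\frac{\bar\kappa_i^n}n\le2\sum_{s\ge n}\frac{\bar\kappa_i^s}{s^2}\to0 .
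$$

Hence $\Delta_n$ and $\sqrt{2\Phi_n}$ have the same finite limit $\Delta$. By (B2) and (D1), uniformly in $1\le n'\le n$,

$$
|y_i^{n'}-y_{3-i}^n|\le\Delta+o(1)+\sqrt{2nR_n/n'}\qquad(n\to\infty). \tag{D2}
$$

Let $s_l$ minimize $R_n$ on $[l!,\,2\cdot l!)$. Then $\sum_lR_{s_l}<\infty$ and $s_l/s_{l-1}\le2l$. Applying the Cauchy–Schwarz inequality to the tail gives $\sum_{l\le k}\sqrt{lR_{s_l}}=o(k)$.

Summing (D2) along the times $s_l$ gives $\max_i|y_i^{s_k}|\le(\Delta+o(1))k$. One more use of (D2) extends this bound to all $n\in[s_{k-1},s_k]$. For these $n$ we have $k\sim\log n/\log\log n$. Since $\mu_i^n-y_i^n$ is bounded, (4) follows.

### 2. The extremal priors

Constants may now depend on $g$. For $k\ge1$ put

$$
h_k=2z_k-z_{k-1}-z_{k+1}\asymp\frac1{k\log^2(k+1)},\qquad t_{k+1}=\frac{At_k}{h_k}.
$$

Choose $A$ large and then $t_0=t_1\ge n_0$ large. Then $t_{k+1}\ge2kt_k$ for $k\ge1$, and $\log t_k\sim k\log k$.

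We claim that the agent who owns $z_k$ has preference at least $z_k-1/(n+1)$ at all times $n\ge t_k$. This is trivial for $k=0,1$. Assume it up to some $k\ge1$, and let $n\ge t_{k+1}$. For large $t_1$ this forces $k\le n^{1/20}$. By the induction hypothesis, the owner $i$ of $z_{k+1}$ has

$$
\hat x_i^n\ge z_k-\frac Cn\Big(\sum_{l\le k}t_l+\log n\Big)-n^{-1/3}\ge z_k-\frac{h_k}4 .
$$

The midpoint of $z_{k-1}$ and $z_{k+1}$ is $z_k-h_k/2$. For each of her atoms $\theta<z_{k+1}$, it follows that

$$
\tfrac12|\hat x_i^n-\theta|^2-\tfrac12|\hat x_i^n-z_{k+1}|^2\ge gh_k/2 .
$$

The prior mass of $z_{k+1}$ is at least $e^{-Ck^2}$. These atoms therefore have total posterior mass at most

$$
\exp(Ck^2-ngh_k/2)\le\frac1{(n+1)z_{k+1}}.
$$

All atoms are nonnegative, so the claim follows. Since $z_k\sim gk$, we obtain

$$
\liminf_{n\to\infty}\ \mu_i^n\,\frac{\log\log n}{\log n}\ge g. \tag{D3}
$$

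It remains to show that $\Delta\le g$. Take a subsequence along which $R_n\to0$. Let $u=|y_1^n-y_2^n|$, and let $e_i$ be the distance from $y_{3-i}^n$ to the support of $\pi_i$. By (4), the point mass at the nearest atom has relative entropy $O(\log^2n)$. Comparing $\rho_i^n$ with this point mass, and using (B2) with $n'=n$, gives

$$
\Delta_n^2=\sum_i\int|\theta-y_{3-i}^n|^2d\bar\rho_i^n-u^2\le e_1^2+e_2^2-u^2+o(1).
$$

The grids interlace, their gaps tend to $g$, and $y_i^n\to\infty$. Hence $e_i\le g+o(1)$ and $e_1+e_2\le g+u+o(1)$. For numbers $e_1,e_2\in[0,g]$ one has

$$
e_1^2+e_2^2\le g^2+(e_1+e_2-g)_+^2 .
$$

Thus $\Delta\le g$. Together with (4) and (D3), this proves Theorem 2. ∎

## References

[1] J. Kemp, M.-O. Hongler and O. Gallay, "Stochastic pairwise preference convergence in Bayesian agents," arXiv:2311.02899, 2023.

[2] J. B. DeBrota and P. J. Love, "Quantum and classical Bayesian agents," arXiv:2106.09057, 2021.

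[3] G. Aletti, I. Crimaldi and A. Ghiglietti, "Networks of reinforced stochastic processes: a complete description of the first-order asymptotics," arXiv:2206.07514, 2022.

[4] Y. Deshpande, E. Mossel and Y. Sohn, "Agreement and statistical efficiency in Bayesian perception models," arXiv:2205.11561, 2022.

[5] I. Esponda, D. Pouzo and Y. Yamamoto, "Asymptotic behavior of Bayesian learners with misspecified models," *J. Econ. Theory*, vol. 195, 2021.

[6] P. Heidhues, B. Kőszegi and P. Strack, "Convergence in models of misspecified learning," *Theor. Econ.*, vol. 16, 2021.

[7] M. Frick, R. Iijima and Y. Ishii, "Belief convergence under misspecified learning: a martingale approach," *Rev. Econ. Stud.*, vol. 90, 2023.

[8] T. Murooka and Y. Yamamoto, "Bayesian learning when players are misspecified about others," ISER Discussion Paper 1284, 2025.

[9] P. Diaconis and D. Freedman, "On the uniform consistency of Bayes estimates for multinomial probabilities," *Ann. Statist.*, vol. 18, 1990.

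[10] D. Fudenberg, G. Lanzani and P. Strack, "Pathwise concentration bounds for Bayesian beliefs," *Theor. Econ.*, vol. 18, 2023.

[11] G. Amir, I. Arieli, G. Ashkenazi-Golan and R. Peretz, "Robust naive learning in social networks," arXiv:2102.11768, 2021.

[12] L. Schwartz, "On Bayes procedures," *Z. Wahrsch. Verw. Gebiete*, vol. 4, 1965.

[13] D. Freedman, "On the asymptotic behavior of Bayes estimates in the discrete case II," *Ann. Math. Statist.*, vol. 36, 1965.

[14] D. Monderer and L. S. Shapley, "Fictitious play property for games with identical interests," *J. Econ. Theory*, vol. 68, 1996.

[15] C. Harris, "On the rate of convergence of continuous-time fictitious play," *Games Econ. Behav.*, vol. 22, 1998.

[16] J. Hofbauer and W. H. Sandholm, "On the global convergence of stochastic fictitious play," *Econometrica*, vol. 70, 2002.

[17] I. Anagnostides, I. Panageas, N. Patris and T. Sandholm, "(Doubly) exponential lower bounds for follow the regularized leader in potential games," arXiv:2601.23248, 2026.

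[18] H. H. Bauschke and D. Noll, "On cluster points of alternating projections," *Serdica Math. J.*, vol. 39, 2013.

[19] L. D. Brown, *Fundamentals of Statistical Exponential Families*. Institute of Mathematical Statistics, 1986.
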